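# The Sauer–Shelah–Perles Bound Does Not Imply Sample Compression for Partial Concept Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial concept class with a sample compression scheme of bounded size has polynomial growth: on any $n$ points it can be disambiguated by $\mathrm{poly}(n)$ total concepts. Alon, Hanneke, Holzman and Moran used this fact to refute the sample compression conjecture for partial classes, by exhibiting a learnable class of superpolynomial growth. We ask whether growth is the only obstruction to compression, as it is for total classes.

The answer is no. We construct a partial class that is disambiguated on any $n$ points by $n+1$ concepts, just like thresholds on the line, and whose samples of size $m$ cannot be compressed below $(1-o(1))\log_2 m$. Both bounds are extremal. Replacing $n+1$ by $n$, for even one $n$, forces bounded compression, and every learnable class can be compressed to size $O(\log m)$. More generally, a class that obeys the Sauer–Shelah–Perles bound for dimension $d$ can require size $(d-o(1))\log_2 m$.

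We also show that there is no dichotomy between bounded and logarithmic compression. The optimal size can be $\Theta(\log\log m)$, $\Theta(\log^* m)$, or unbounded and arbitrarily slow. Our classes come from a hat-guessing game lifted to finite $2$-groups, and the proofs are elementary.

## 1 Introduction

A sample compression scheme (Littlestone and Warmuth, 1986) represents each realizable sample by a few of its examples and a few bits, from which all its labels can be recovered. For total concept classes, a count of patterns decides whether a scheme of bounded size exists. It exists exactly when the class has polynomially many patterns on every $n$ points. This follows from the Sauer–Shelah–Perles (SSP) Lemma and the theorem of Moran and Yehudayoff (2016). The size of the scheme can now be taken nearly quadratic in the VC dimension (Cai et al., 2026).

Alon, Hanneke, Holzman and Moran (2021), henceforth AHHM, studied *partial* classes $\mathbb H\subseteq\{0,1,\star\}^{\mathcal X}$, where $h(x)=\star$ means that $h$ is undefined at $x$. They showed that the VC dimension still characterizes learnability, but that a class of VC dimension $1$ may have no bounded compression scheme.

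**Growth of Partial Classes.** Their proof is also a count. A total class *disambiguates* $\mathbb H$ on a finite set $Z$ if it contains an extension of $h|_Z$ for every $h\in\mathbb H$. The *growth function* $\Pi_{\mathbb H}(n)$ is the least $N$ such that $\mathbb H$ is disambiguated by at most $N$ concepts on each set of at most $n$ points. For total classes this is the usual growth function.

A scheme of size $k$ has only $n^{O(k)}$ messages on $n$ points, so it forces polynomial growth (AHHM, Proposition 14). Using results from communication complexity, AHHM found a class of VC dimension $1$ with superpolynomial growth. Thus compression fails in their example because the SSP Lemma fails. This suggests asking for the converse:

> *If a partial class does obey the SSP bound, must it have a compression scheme of bounded size?*

A positive answer would extend the Moran–Yehudayoff theorem and would characterize the compressible partial classes. We show instead that classes obeying the SSP bound are, up to a constant factor, as hard to compress as any class of the same VC dimension.

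## 2 Results

Let $\mathsf{comp}_{\mathbb H}(m)$ denote the optimal size of a compression scheme for $\mathbb H$ on samples of size at most $m$. Logarithms are to base $2$. Formal definitions are in Appendix A, and the four theorems below are proved in Appendix D.

### 2.1 Growth vs Compression

Every partial class satisfies
$$
\begin{gathered}\text{disambiguation of}\\ \text{finite VC dimension}\end{gathered}
\ \Longrightarrow\
\begin{gathered}\text{bounded}\\ \text{compression}\end{gathered}
\ \Longrightarrow\
\begin{gathered}\text{polynomial}\\ \text{growth}\end{gathered}
\ \Longrightarrow\
\begin{gathered}\text{finite VC}\\ \text{dimension,}\end{gathered}
$$
and for total classes the four properties coincide. AHHM showed that the last implication cannot be reversed. Cheung, Hatami, Hatami and Hosseini (2023) gave a class that shows the same for the first. Our main result settles the middle one.

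**Theorem 1 (The SSP Bound Does Not Imply Compression).** *For every $d\ge1$ there is a partial class $\mathbb H$ on a countable domain, with $\mathsf{VC}(\mathbb H)=d$, such that:*

1. *$\Pi_{\mathbb H}(n)\le\binom{n}{\le d}$ for every $n$.*
2. *$d\log m-O_d(\log\log m)\le\mathsf{comp}_{\mathbb H}(m)\le d\log m+d$.*

The order of the lower bound is the largest possible, since $O(d\log m)$ examples suffice for every partial class of VC dimension $d$ (AHHM, proof of Theorem 7). The bound also survives long side information. For $d=1$ and fixed $0<\varepsilon<1$, the proof shows that a scheme which keeps at most $(1-\varepsilon)\log m$ examples needs at least $m^{\varepsilon-o(1)}$ additional bits.

For $d=1$ the growth is at most $n+1$. This is the exact point at which growth stops guaranteeing compression.

**Theorem 2 (The Growth Bounds That Imply Compression).** *For a function $\psi:\mathbb N\to\mathbb N$, the following are equivalent.*

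- *Every partial class with $\Pi_{\mathbb H}\le\psi$ has a compression scheme of bounded size.*
- *$\psi(n)\le n$ for some $n$.*

For total classes, the corresponding condition is that $\psi(n)<2^n$ for some $n$.

### 2.2 Failure of Local-to-Global Principles

Learnability can be certified on small sets: if no $d+1$ points are shattered, then the class is learnable. Disambiguation can be certified on short samples. If one total class of VC dimension $d$ fits all realizable samples of size $O(d)$, then there is a disambiguation whose VC dimension is bounded in terms of $d$ (AHHM, Proposition 10). Neither kind of information bounds the compression size, and they do not suffice together.

**Theorem 3 (Compression Is Not Local).** *For all $k\ge1$ and $M\ge2$ there is a partial class $\mathbb H$ on a finite domain such that:*

1. *On every set of at most $M$ points, $\mathbb H$ is disambiguated by a total class of VC dimension at most $1$.*
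2. *A single scheme compresses all realizable samples of size at most $M$ to one example.*
3. *$\mathbb H$ has no compression scheme of size $k$.*

### 2.3 The Landscape of Compression Rates

David, Moran and Yehudayoff (2016) observed that any sufficiently nontrivial compression scheme can be boosted to one of roughly logarithmic size. For total binary classes, logarithmic size can be further reduced to bounded size. One might therefore expect every learnable partial class to have either a bounded or a logarithmic rate. In fact there is a continuum of rates in between.

**Theorem 4 (Intermediate Rates).** *Let $\varphi:[1,\infty)\to[1,\infty)$ be non-decreasing, and suppose that $\varphi(2x)\le\lambda\varphi(x)$ for some constant $\lambda$ and all $x$. Then there is a partial class $\mathbb H$ with $\Pi_{\mathbb H}(n)\le n+1$ for all $n$ and*
$$\mathsf{comp}_{\mathbb H}(m)=\Theta\bigl(\varphi(\log\log m)\bigr).$$

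This includes $(\log\log m)^a$ for every $a>0$, as well as $\log\log\log m$ and $\log^*m$. Taking $\varphi$ to increase by one at widely spaced points gives unbounded rates that are as slow as desired.

The same method gives a class whose rate is both $\Omega((\log m)^{1/10})$ and $O((\log m)^{1/2})$; see the end of Appendix D. We do not determine the possible rates in this range.

**Open Question 1.** *Is $\Theta((\log m)^\alpha)$ the compression rate of some partial class, for every $0<\alpha<1$?*

## 3 The Main Example and an Open Question

All our classes are built from one family, which we present in two steps.

### 3.1 Hat Guessing

A *sight graph* $D$ is a loopless digraph on a finite nonempty set $V$ of *players* in which, of any two players, at least one *sees* the other. Each player wears a hat of color $0$ or $1$. A domain point consists of a player together with the colors she sees. Every assignment of hats gives a partial concept. It is defined on the $|V|$ points that occur under this assignment, and it labels each of them with the color of that player's own hat.

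A set $K\subseteq Y$ *dominates* $Y\subseteq V$ if every player of $Y\setminus K$ is seen by some player of $K$. Let $\gamma(Y)$ be the least size of such a set, and put
$$\gamma(D)=\gamma(V),\qquad \gamma_D(m)=\max_{|Y|\le m}\gamma(Y).$$
To compress a sample, it suffices to keep the examples of a set that dominates its players.

For a matching lower bound we replace each player by a queue. Let $D[t]$ be the sight graph on $V\times[t]$ in which $(v,a)$ sees $(u,b)$ if $v$ sees $u$, or if $u=v$ and $b<a$. We identify $D[1]$ with $D$. Any set of fewer than $\gamma(D)$ examples overlooks an entire queue, and the reconstructor then guesses all its hats correctly with probability only $2^{-t}$.

### 3.2 Lifting to Larger Groups

The hat assignments form the group $\mathbb Z_2^V$. Let
$$A_v=\{u\in V: v\text{ does not see }u\},\qquad\text{so that } v\in A_v.$$
The view of $v$ is a coset of the subgroup generated by $A_v$. To make the growth small, we play the same game in a larger group, where these cosets overlap in a more tree-like way.

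Let $F$ be the free group on $V$, and define
$$N_0=F,\qquad N_{j+1}=\langle w^2:w\in N_j\rangle,\qquad G_j=F/N_j.$$
The groups $G_j$ are finite (see Appendix A), and $G_1=\mathbb Z_2^V$. For $j\ge1$, let $\chi_v:G_j\to\mathbb Z_2$ be the homomorphism that counts the letter $v$ modulo $2$. For $A\subseteq V$, let $\langle A\rangle$ be the subgroup of $G_j$ generated by $A$.

The class $\mathbb H_{D,j}$ has as its domain the set of pairs
$$x_v(g)=\bigl(v,\ g\langle A_v\rangle\bigr),\qquad v\in V,\ g\in G_j.$$
It has a concept $h_g$ for each $g\in G_j$, given by
$$h_g(v,C)=\begin{cases}\chi_v(g)&\text{if } g\in C,\\ \star&\text{otherwise.}\end{cases}$$
Thus the support of $h_g$ is $\{x_v(g):v\in V\}$. For $j=1$ this is the class of Section 3.1.

The first proposition says that domination governs compression at every level $j$. In its statement, $\mathbb H^d$ denotes the product of $d$ copies of $\mathbb H$ on disjoint domains.

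**Proposition 5 (Compression and Domination).** *Let $D$ be a sight graph on $V$, let $j,t,d\ge1$, and let $\mathbb H=\mathbb H_{D[t],j}$.*

1. *$\mathbb H$ has a scheme that uses no bits and keeps at most $\gamma_D(m)\le\log m+1$ examples from any realizable sample of size $m$.*
2. *Suppose $\gamma(D)>k$, and put $m=dt|V|$ and $s=d(k+1)-1$. If a scheme for $\mathbb H^d$ uses at most $s$ examples and $b$ bits on every realizable sample of size $m$, then*
$$t\le s\log(m+1)+b+1.$$
*In particular, if $t>d(k+1)\log(2m+2)$, then $\mathsf{comp}_{\mathbb H^d}(m)\ge d(k+1)$.*

The second proposition says that raising $j$ makes all small restrictions simple.

**Proposition 6 (Local Disambiguation).** *Let $M\ge2$ and $j\ge M^2$. On every set $Z$ of at most $M$ points, $\mathbb H_{D,j}$ has a disambiguation of VC dimension at most $1$ and size at most $|Z|+1$. Consequently, the class*
$$\mathbb H_D:=\mathbb H_{D,\,4^{|V|}}$$
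*satisfies $\Pi_{\mathbb H_D}(n)\le n+1$ for every $n$.*

The two propositions are proved in Appendices B and C. Lifting does not enlarge the supports, which is why the lower bound remains logarithmic in $m$. It does make the domain enormous.

**Open Question 2.** *Among partial classes on $N$ points with $\Pi_{\mathbb H}(n)\le n+1$ for all $n$, how large can the optimal compression size be as a function of $N$?*

## 4 Connections to Other Results and Techniques

### 4.1 Compression and Disambiguation

The published proofs we know that a learnable partial class has no bounded scheme all pass through superpolynomial growth. Pabbaraju (2024) transferred the argument of AHHM to multiclass learning, and Hanneke, Moran and Waknine (2024) extended it to list learning. Using his optimal refutation of the Alon–Saks–Seymour conjecture, Pabbaraju (2026a, 2026b) improved the lower bound to $\Omega(d\log m)$. His classes have growth $n^{\Omega(\log n)}$ already for $d=1$. Theorem 1 attains the same order with growth $n+1$, where the counting argument gives only a constant.

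Small growth is known not to imply a disambiguation of finite VC dimension. Cheung et al. (2023) proved this with quadratic growth. Bourneuf, Kiladjian and Thomassé (2026, Corollary 4) proved it with growth $n+1$, using Ramsey theory, and theirs is the result closest to ours. These classes have Littlestone dimension at most $2$ and $1$ respectively, so they have compression schemes of those sizes. By the Moran–Yehudayoff theorem, the absence of a bounded scheme is a stronger conclusion than the absence of such a disambiguation.

### 4.2 Guessing Games and Domination

Hat guessing on sight graphs was studied by Butler, Hajiaghayi, Kleinberg and Leighton (2008). The fact that an acyclic set of players cannot coordinate its guesses is standard; a version of it underlies the index coding lower bound of Bar-Yossef, Birk, Jayram and Kol (2006). Small tournaments with large domination number are due to Erdős (1963).

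Theorems 3 and 4 use digraphs of large girth in which any $k$ vertices have a common in-neighbor. Their existence was proved by Anbalagan, Huang, Lovett, Norin, Vetta and Wu (2015) using additive number theory. We give a direct construction because we need a bound on their size.

### 4.3 Acyclic Covers

The idea of using cosets in finite groups to build locally acyclic hypergraphs and complexes comes from Otto (2012) and from Januszkiewicz and Świątkowski (2006). The use of retractions in Lemma 9 also belongs to this line of work; see Auinger, Bitterlich and Otto (2022). Unwinding induced cycles repeatedly, and then finding a level at which a small configuration is unchanged, follows Hubička, Konečný and Nešetřil (2022). The groups $G_j$ are classical, and their Cayley graphs are the iterated homology covers used by Arzhantseva, Guentner and Špakula (2012). We prove the properties we need directly.

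## Appendix A. Formal Definitions and Basic Facts

The *support* of a partial concept $h$ is $\{x:h(x)\ne\star\}$. Two concepts *conflict* at $x$ if both are defined at $x$ and disagree there. A *sample* is a finite sequence of examples $(x,y)\in\mathcal X\times\{0,1\}$. It is *realizable* if some $h\in\mathbb H$ satisfies $h(x)=y$ on all of its examples.

The dimension $\mathsf{VC}(\mathbb H)$ is the largest size of a set on which every binary labeling is realizable. The Littlestone dimension $\mathsf{LD}(\mathbb H)$ is the largest depth of a complete binary tree, with internal nodes labeled by points and outgoing edges labeled $0$ and $1$, whose root-to-leaf paths are all realizable.

A *compression scheme* maps each realizable sample $S$ to a *message* $(S',B)$. Here $S'$ is a sequence of examples from $S$, with any order and repetitions allowed, and $B$ is a bit string. A reconstruction map $\rho$ assigns a total function to every message, and $\rho(S',B)$ must agree with $S$. The size of the message is $|S'|+|B|$.

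We let $\mathsf{comp}_{\mathbb H}(m)$ be the least $s$ such that some scheme uses size at most $s$ on all realizable samples of size at most $m$. Each of our upper bounds is achieved by one scheme for all $m$ simultaneously.

The proofs use three published results.

- **(Erdős, 1963.)** There is a constant $c\ge1$ such that, for every $k\ge1$, some tournament on more than $k$ and at most $ck^22^k$ vertices has the property that any $k$ vertices are all beaten by a common vertex. Read as a sight graph, it has $\gamma>k$.
- **(Dirac, 1961.)** Call a graph *chordal* if it has no induced cycle of length at least $4$. Every nonempty finite chordal graph has a vertex whose neighbors form a clique.
- **(AHHM, Appendix D.)** A partial class with $\mathsf{LD}(\mathbb H)<\infty$ has a compression scheme of size $\mathsf{LD}(\mathbb H)$.

**The Groups.** By induction on $j$, every endomorphism of $F$ maps $N_j$ into itself. Hence $N_j$ is normal, and every endomorphism of $F$ induces one of $G_j$. If $N_j$ has finite index in $F$, then it is finitely generated. The quotient $N_j/N_{j+1}$ is then a finitely generated group in which all squares are trivial, so it is abelian and finite. Therefore every $G_j$ is finite.

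Two properties of $\mathbb H_{D,j}$ follow at once from its definition.

- **(P1)** If $v$ sees $u$, then $\chi_u$ is constant on each coset of $\langle A_v\rangle$.
- **(P2)** If $v$ does not see $u$, which includes the case $v=u$, then $x_v(gu)=x_v(g)$.

**Unions and Powers.** The *disjoint union* of classes $\mathbb H_i$ places them on disjoint domains and extends each concept by $\star$ outside its own domain. The *power* $\mathbb H^d$ has domain $\mathcal X\times[d]$ and consists of the concepts $(x,i)\mapsto h_i(x)$ with $h_1,\dots,h_d\in\mathbb H$.

**Lemma 7.** *Let $\sigma$ be non-decreasing. Suppose that each $\mathbb H_i$ has growth at most $n+1$ and a scheme that uses no bits and at most $\sigma(m)$ examples. Let $\mathbb H$ be their disjoint union. Then $\mathbb H^d$ has growth at most $\binom n{\le d}$ and a scheme of size at most $d\sigma(m)$.*

**Proof.** First let $d=1$. Given $n$ points, disambiguate each $\mathbb H_i$ on its share of the points by a list of $n+1$ functions, allowing repetitions. Gluing the functions that occupy the same position in their lists gives a disambiguation of $\mathbb H$.

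A realizable sample lies in the domain of a single $\mathbb H_i$, and we compress it by the scheme of that class. On the domain of each $\mathbb H_i$, we reconstruct from the kept examples that lie there.

For general $d$, compress each copy separately and concatenate the messages. If a set $Z$ has $n_i$ points in copy $i$, then $\prod_i(n_i+1)$ functions disambiguate $\mathbb H^d$ on $Z$. This product counts the subsets of $Z$ with at most one point in each copy, so it is at most $\binom{|Z|}{\le d}$. ∎

## Appendix B. Proofs of the Compression Bounds

**Proof of Proposition 5, Item 1.** Consider a sample realized by $h_g$. Let $Y'$ be the set of players of $D[t]$ that appear in it, and let $Y$ be the projection of $Y'$ to $V$. Choose a set $K$ of at most $\gamma_D(m)$ players that dominates $Y$. For each $v\in K$, keep the example of the player $(v,a)\in Y'$ with the largest $a$. The kept players dominate $Y'$.

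The reconstructor labels a point of player $u$ as follows. If an example of $u$ was kept, it returns the label of that example. Otherwise, it takes the first kept point $(w,C)$ such that $w$ sees $u$, and returns the constant value of $\chi_u$ on $C$, which exists by (P1). If neither rule applies, it returns $0$. For every $u\in Y'$ the result is $\chi_u(g)$, as required.

To bound $\gamma_D(m)$, note that in any nonempty $Y$ some player sees at least half of the others. Choosing her leaves fewer than $|Y|/2$ players undominated. By induction, $\gamma(Y)\le\log|Y|+1$. ∎

**Proof of Proposition 5, Item 2.** Let $G$ be the group $G_j$ whose generators are the players of $D[t]$. Draw $\mathbf g=(g_1,\dots,g_d)$ uniformly from $G^d$. Let $S_{\mathbf g}$ be the sample that lists the $m$ support points of the corresponding concept of $\mathbb H^d$, with their labels.

Fix a message $(S',B)$ with $|S'|\le s$ and $|B|\le b$, and let $f=\rho(S',B)$. Since $s<d(k+1)$, some copy $i\in[d]$ contains at most $k$ examples of $S'$. Their players lie in $K\times[t]$ for some $K\subseteq V$ with $|K|\le k$. Since $\gamma(D)>k$, some $u\in V\setminus K$ is seen by no player of $K$. Write $u_a=(u,a)$ for $a\in[t]$.

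Let $E_0$ be the event that all examples of $S'$ appear in $S_{\mathbf g}$. For $a\in[t]$, let
$$E_a=E_{a-1}\cap\Bigl\{f\bigl(x_{u_a}(g_i),i\bigr)=\chi_{u_a}(g_i)\Bigr\}.$$
Consider the permutation of $G^d$ that replaces $g_i$ by $g_iu_a$. Every player
$$w\in (K\times[t])\cup\{u_1,\dots,u_{a-1}\}$$
differs from $u_a$ and does not see $u_a$. So the permutation leaves $\chi_w(g_i)$ unchanged, and by (P2) it leaves $x_w(g_i)$ unchanged. It therefore preserves $E_{a-1}$.

The permutation also fixes $x_{u_a}(g_i)$ and flips $\chi_{u_a}(g_i)$. Hence it exchanges $E_a$ with $E_{a-1}\setminus E_a$, and $\Pr[E_a]=\frac12\Pr[E_{a-1}]$. If $S_{\mathbf g}$ is compressed to $(S',B)$, then $E_t$ holds. Thus
$$\Pr\bigl[S_{\mathbf g}\text{ is compressed to }(S',B)\bigr]\le2^{-t}\Pr\bigl[\text{all examples of }S'\text{ appear in }S_{\mathbf g}\bigr].$$

Now sum over all messages with $|S'|\le s$ and $|B|\le b$. The left sides sum to $1$. A sample of size $m$ offers at most $(m+1)^s$ choices of $S'$, and there are fewer than $2^{b+1}$ choices of $B$. Therefore
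$$1\le2^{-t}(m+1)^s2^{b+1},$$
which is the stated inequality. For a scheme of size at most $s$ we may take $b=s$, and this gives $t\le(s+1)\log(2m+2)$. ∎

## Appendix C. Proofs of the Growth Bound

We first give a sufficient condition for a disambiguation of VC dimension $1$. We then verify it for a projection of any small set of points.

### C.1 Chordal Classes

The *support graph* of a class on a set $Z$ joins two points of $Z$ if some concept is defined on both.

**Lemma 8.** *Let $\mathbb H$ be a partial class on a finite set $Z$. Suppose that:*

1. *any two concepts conflict on at most one point;*
2. *every nonempty clique of the support graph lies in the support of some concept;*
3. *the support graph is chordal.*

*Then $\mathbb H$ has a disambiguation of VC dimension at most $1$ and size at most $|Z|+1$.*

**Proof.** We use induction on $|Z|$. The empty case is trivial, and all three assumptions pass to subsets of $Z$.

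By Dirac's theorem, some point $z$ forms a clique together with its neighbors. Let $h_0\in\mathbb H$ be defined on this whole clique. Take the disambiguation on $Z\setminus\{z\}$ given by induction, and let $f_0$ be a member of it that extends $h_0$ there. Extend every member to $z$ by the value $h_0(z)$. Then add one more function $f_1$, which extends $f_0$ by the value $1-h_0(z)$.

The new class has at most $|Z|+1$ members. Only one of them takes the value $1-h_0(z)$ at $z$, so $z$ belongs to no shattered pair. Hence the VC dimension remains at most $1$.

A concept $h$ with $h(z)\in\{h_0(z),\star\}$ is extended by one of the old members. Suppose instead that $h(z)=1-h_0(z)$. Every other point in the support of $h$ is a neighbor of $z$, so $h_0$ is defined there. Since $h$ and $h_0$ already conflict at $z$, they agree on all these points. Thus $f_1$ extends $h$. ∎

### C.2 Intersections of Cosets

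Call a coset $g\langle A\rangle\subseteq G_j$, with $A\subseteq V$, a *cell*. For $i\le j$, the projection $G_j\to G_i$ maps each coset of $\langle A\rangle$ onto a coset of $\langle A\rangle$.

**Lemma 9 (Helly Property).** *Finitely many pairwise intersecting cells of $G_j$ have a common element.*

**Proof.** For $A\subseteq V$, let $\tau_A$ be the endomorphism of $G_j$ that fixes the generators in $A$ and sends the others to $1$. It is the identity on $\langle A\rangle$, and it maps $\langle A'\rangle$ into $\langle A\cap A'\rangle$. Hence $\langle A\rangle\cap\langle A'\rangle=\langle A\cap A'\rangle$. It follows that a nonempty intersection of two cells is a cell.

Let $P,Q,R$ be pairwise intersecting cosets of $\langle A\rangle,\langle A'\rangle,\langle A''\rangle$ respectively. After a left translation we may assume $1\in P\cap R$, so that $P=\langle A\rangle$ and $R=\langle A''\rangle$. Choose $p\in P\cap Q$ and $q\in Q\cap R$. Then
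$$\tau_A(q)\in\langle A\cap A''\rangle\subseteq P\cap R.$$
Moreover $p^{-1}q\in\langle A'\rangle$, so
$$p^{-1}\tau_A(q)=\tau_A(p^{-1}q)\in\langle A'\rangle.$$
Thus $\tau_A(q)\in p\langle A'\rangle=Q$, and the three cells have a common element.

For a larger family, replace two of the cells by their intersection. This is a cell, and it meets each remaining cell by the case of three. Induction completes the proof. ∎

**Lemma 10 (Cycles Acquire Chords).** *Let $\ell\ge4$, and let $C_1,\dots,C_\ell$ be cells of $G_{j+1}$ such that cyclically consecutive cells intersect. Then among their projections $\bar C_1,\dots,\bar C_\ell$ to $G_j$, some two with cyclically non-consecutive indices intersect.*

**Proof.** Consider the Cayley multigraph of $G_j$, which has one edge joining $g$ and $gu$ for each $(g,u)\in G_j\times V$. A word in the generators and their inverses, read from a fixed starting vertex, traces a walk. Record the parity of the number of times it crosses each edge, in either direction.

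This parity vector is unaffected by cancelling a letter against its inverse, so it depends only on the element of $F$. Words in $N_j$ trace closed walks, so on $N_j$ the parity vector is a homomorphism into a vector space over $\mathbb Z_2$. It therefore vanishes on squares of elements of $N_j$. Consequently, *a word in $N_{j+1}$ crosses every edge an even number of times.*

Choose $a_i\in C_{i-1}\cap C_i$, with indices modulo $\ell$. Choose a word $w_i$, in the generators that define $C_i$ and their inverses, such that $a_iw_i=a_{i+1}$. Then $w_1\cdots w_\ell\in N_{j+1}$. Read from $\bar a_1$, this word traces a walk $W_1\cdots W_\ell$, where $W_i$ runs from $\bar a_i$ to $\bar a_{i+1}$ inside $\bar C_i$.

Suppose that non-consecutive projections are disjoint. Let $E$ be the set of edges with both ends in $\bar C_1$ and exactly one end in $\bar C_2$.

- The walk $W_1$ stays in $\bar C_1$. It starts in $\bar C_\ell$, hence outside $\bar C_2$, and it ends in $\bar C_2$. So it crosses $E$ an odd number of times.
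- The walk $W_2$ stays in $\bar C_2$, so it does not cross $E$.
- The walks $W_3,\dots,W_{\ell-1}$ avoid $\bar C_1$, and $W_\ell$ avoids $\bar C_2$. None of them crosses $E$.

The whole walk thus crosses $E$ an odd number of times, which is a contradiction. ∎

### C.3 Proof of Proposition 6

We first check that Assumptions 1 and 2 of Lemma 8 hold for $\mathbb H_{D,i}$ for every $i\ge1$. Suppose that $h_g$ and $h_{g'}$ conflict at two points. A support contains one point for each player, so these points belong to distinct players $u$ and $v$. We may assume that $v$ sees $u$. Both $g$ and $g'$ lie in the same coset of $\langle A_v\rangle$, so (P1) gives $\chi_u(g)=\chi_u(g')$. This contradicts the conflict at the point of $u$, and proves Assumption 1.

A set of points lies in a common support exactly when their cosets have a common element. Hence Assumption 2 follows from Lemma 9.

Now let $Z$ be a set of at most $M$ points in the domain of $\mathbb H_{D,j}$. For $1\le i\le j$, let $\Gamma_i$ be the graph on $Z$ that joins two points if the projections of their cosets to $G_i$ intersect. Then
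$$\Gamma_1\supseteq\Gamma_2\supseteq\dots\supseteq\Gamma_j.$$
Since $j\ge M^2\ge\binom M2+2$, there is an $i<j$ with $\Gamma_i=\Gamma_{i+1}$. By Lemma 10, every cycle of length at least $4$ in $\Gamma_{i+1}$ has a chord in $\Gamma_i$. So $\Gamma_i$ is chordal.

Let $\pi$ send a point $(v,C)$ to $(v,\bar C)$, where the bar denotes projection to $G_i$. Choosing one preimage in $Z$ for each point of $\pi(Z)$ identifies the support graph of $\mathbb H_{D,i}$ on $\pi(Z)$ with an induced subgraph of $\Gamma_i$. That support graph is therefore chordal. Lemma 8 gives a disambiguation $\bar{\mathbb H}$ of $\mathbb H_{D,i}$ on $\pi(Z)$, of VC dimension at most $1$ and size at most $|Z|+1$.

If $h_g$ is defined at $z\in Z$, then $h_{\bar g}$ is defined at $\pi(z)$ and has the same value there. Hence $\{f\circ\pi:f\in\bar{\mathbb H}\}$ disambiguates $\mathbb H_{D,j}$ on $Z$. Composition with $\pi$ increases neither size nor VC dimension. This proves the first statement.

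For the second, take $M=2^{|V|}$. The first statement covers $n\le M$. For $n>M$, use the $M$ total functions $(v,C)\mapsto y_v$, where $y\in\{0,1\}^V$. They disambiguate the class on its entire domain, since $h_g$ is extended by the function with $y_v=\chi_v(g)$ for all $v$. ∎

## Appendix D. Proofs of the Main Theorems

### D.1 Growth vs Compression

**Proof of Theorem 1.** Let $\mathbb H_\infty$ be the disjoint union of the classes $\mathbb H_D$ over all isomorphism types of sight graphs $D$, and let $\mathbb H=\mathbb H_\infty^d$. Its domain is countable. Proposition 5(1), Proposition 6 and Lemma 7 give the growth bound and the upper bound $d\log m+d$.

The growth bound at $n=d+1$ gives $\mathsf{VC}(\mathbb H)\le d$. Each point $x_v(g)$ receives both labels, from $h_g$ and $h_{gv}$. So a set with one point in each copy is shattered, and $\mathsf{VC}(\mathbb H)=d$.

For the lower bound, let $k\ge1$ and let $D$ be Erdős's tournament, with $q\le ck^22^k$ players and $\gamma(D)>k$. Put $t=c_dk^2$, where the integer $c_d$ depends only on $d$, and put
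$$m_k=dtq\le c\,c_d\,d\,k^42^k.$$
If $c_d$ is large enough, then for every $k\ge1$,
$$d(k+1)\log(2m_k+2)\le2dk^2\bigl(5+\log(4c\,c_d\,d)\bigr)<t.$$
Every scheme for $\mathbb H$ is also a scheme for $\mathbb H_{D[t]}^d$. So Proposition 5(2) gives $\mathsf{comp}_{\mathbb H}(m_k)\ge d(k+1)$. Given a large $m$, choose
$$k=\bigl\lfloor\log m-4\log\log m-\log(c\,c_d\,d)\bigr\rfloor.$$
Then $m_k\le m$, and the lower bound follows.

Finally, we verify the remark on side information. Let $d=1$, and suppose a scheme uses at most $k\ge1$ examples and $b$ bits on samples of size at most $m$. Proposition 5(2), with $t=\lfloor m/q\rfloor$, gives
$$b\ge\frac{m}{ck^22^k}-k\log(m+1)-2.$$
(If $m<q$, this holds trivially.) For $k=\lfloor(1-\varepsilon)\log m\rfloor$, the right side is $m^{\varepsilon-o(1)}$. ∎

**Proof of Theorem 2.** If $\psi(n)\ge n+1$ for all $n$, then $\mathbb H_\infty$ has growth at most $\psi$ and no bounded scheme.

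Conversely, suppose that $\Pi_{\mathbb H}(n)\le n$ for some $n$. Assume that $\mathbb H$ has a Littlestone tree of depth $L$ with $2^L>n$. Its first $n$ internal nodes, in breadth-first order, form a subtree with $n+1$ outgoing edges. For each of these edges, choose a concept that realizes a root-to-leaf path through it.

Any two of these paths diverge at a node of the subtree, so the corresponding concepts conflict at its label. We obtain $n+1$ concepts that pairwise conflict on a set of at most $n$ points. This contradicts $\Pi_{\mathbb H}(n)\le n$. Therefore $\mathsf{LD}(\mathbb H)\le\log n$, and $\mathbb H$ has a scheme of size at most $\log n$. ∎

### D.2 Sight Graphs with Slowly Growing Domination

**Lemma 11.** *For all integers $k,r\ge1$ there is a sight graph $D=D_{k,r}$ with at most $2^{(k+1)^{4r}}$ players such that*
$$\gamma(D)>k,\qquad\gamma_D(2r)=1,\qquad\gamma_D(m)\le\min\bigl\{k+1,\ 1+(\log m)^{1/r}\bigr\}\quad\text{for all }m.$$

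**Proof.** Put $\ell=2r$ and $n=(k+1)^\ell$. A player $v$ is a chain
$$U_0(v)\subseteq U_1(v)\subseteq\dots\subseteq U_{\ell-1}(v)\subseteq[n]$$
with $|U_0(v)|=1$ and $|U_i(v)|\le(k+1)^i$. There are at most $2^{\ell n}\le2^{n^2}=2^{(k+1)^{4r}}$ players. Say that $u$ *hides from* $v$ if
$$U_0(u)\cap U_{\ell-1}(v)=\emptyset\qquad\text{and}\qquad U_i(v)\subseteq U_{i+1}(u)\ \text{ for }0\le i\le\ell-2.$$
Let $v$ see $u$ if $u\ne v$ and $u$ does not hide from $v$. A *walk* of length $p$ is a sequence $u_0,\dots,u_p$ in which each player hides from the next.

*There is no closed walk of length $1\le p\le\ell$.* Such a walk would give
$$U_0(u_0)=U_0(u_p)\subseteq U_{p-1}(u_1)\subseteq U_{\ell-1}(u_1),$$
although $u_0$ hides from $u_1$. In particular, no player hides from herself and no two players hide from each other. So we have defined a sight graph. Moreover, a set $K\subseteq Y$ fails to dominate $Y$ exactly when some player of $Y$ hides from all of $K$.

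*No set $K$ of at most $k$ players dominates the whole graph.* Since $k(k+1)^{\ell-1}<n$, there is an $a\in[n]$ outside $\bigcup_{v\in K}U_{\ell-1}(v)$. Define
$$U_0(u)=\{a\},\qquad U_{i+1}(u)=\{a\}\cup\bigcup_{v\in K}U_i(v).$$
These sets form a chain, and $|U_{i+1}(u)|\le1+k(k+1)^i\le(k+1)^{i+1}$. So $u$ is a player, and she hides from all of $K$.

*Every nonempty $Y$ with $|Y|\le2r$ has $\gamma(Y)=1$.* Otherwise, for each player of $Y$ there would be a player of $Y$ who hides from her. This would give a closed walk of length at most $|Y|\le\ell$.

*Every nonempty $Y$ has $\gamma(Y)\le1+(\log|Y|)^{1/r}$.* Suppose $\gamma(Y)=s+1\ge2$. Then for every set of at most $s$ players of $Y$, some player of $Y$ hides from all of them. We claim that for every nonempty $K\subseteq Y$ with $|K|\le s^i$, some player of $Y$ has a walk of length exactly $i$ to each member of $K$.

The case $i=1$ was just noted. For larger $i$, split $K$ into at most $s$ parts of size at most $s^{i-1}$. Apply induction to each part, and take a player who hides from all the resulting players. This proves the claim.

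Now define a second digraph on $Y$, in which $v$ sees $u\ne v$ if there is no walk of length $r$ from $u$ to $v$. It is a sight graph because there is no closed walk of length $2r$. Given a nonempty $K\subseteq Y$ with $|K|\le s^r$, the player provided by the claim lies outside $K$, because there is no closed walk of length $r$. No member of $K$ sees her in the second digraph. So that digraph has domination number at least $s^r+1$. By Proposition 5(1), $s^r+1\le\log|Y|+1$, as required.

Finally, choose an inclusion-minimal set $Y_0$ with $\gamma(Y_0)>k$, and let $D_{k,r}$ be the sight graph induced on it. Every proper subset of $Y_0$ has $\gamma\le k$. Adding one player increases $\gamma$ by at most one, so $\gamma(Y_0)\le k+1$. The remaining properties pass to induced subgraphs. ∎

### D.3 Locality and Intermediate Rates

**Proof of Theorem 3.** Let $D=D_{k,M}$, and let $V$ be its set of players. Choose $t$ so large that $t>(k+1)\log(2t|V|+2)$, and let $\mathbb H=\mathbb H_{D[t],\,M^2}$. Item 1 follows from Proposition 6. Item 2 follows from Proposition 5(1), since $\gamma_D(M)=1$. Item 3 follows from Proposition 5(2) with $d=1$. ∎

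**Lemma 12.** *For all integers $k,r\ge1$ there is a partial class $\mathbb B_{k,r}$ on a finite domain, of growth at most $n+1$, such that:*

1. *It has a scheme that uses no bits and at most $\min\{k+1,\ 1+(\log m)^{1/r}\}$ examples.*
2. *$\mathsf{comp}_{\mathbb B_{k,r}}(m)\ge k+1$ whenever $\log m\ge(k+1)^{5r}$.*

**Proof.** Put $L=(k+1)^{4r}\ge16$ and $t=L^2$, and let $\mathbb B_{k,r}=\mathbb H_{D_{k,r}[t]}$. The growth bound follows from Proposition 6, and Item 1 follows from Proposition 5(1) and Lemma 11.

The graph $D_{k,r}[t]$ has $m_0\le L^22^L\le2^{2L}$ players. Since $k+1\le L/8$,
$$(k+1)\log(2m_0+2)\le\frac L8(2L+2)<t.$$
So Proposition 5(2) gives $\mathsf{comp}_{\mathbb B_{k,r}}(m_0)\ge k+1$. Item 2 follows because $\log m_0\le2L\le(k+1)^{5r}$. ∎

**Proof of Theorem 4.** Iterating the assumption on $\varphi$ gives
$$\varphi(yx)\le\lambda\,y^{\log\lambda}\varphi(x)\qquad\text{for all }x,y\ge1.\tag{1}$$
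Define
$$x_i=2^i,\qquad K_i=\lceil\varphi(x_i)\rceil+1,\qquad r_i=\Bigl\lfloor\frac{x_i}{5\log K_i}\Bigr\rfloor.$$
Then $2\le K_i\le3\varphi(x_i)$, and (1) shows that $\log K_i=O(i)$. So there is an $i_0$ such that, for all $i\ge i_0$, we have $r_i\ge1$ and hence $r_i\ge x_i/(10\log K_i)$.

Let $\mathbb H$ be the disjoint union of the classes $\mathbb B_{K_i-1,\,r_i}$ for $i\ge i_0$. By Lemma 7, its growth is at most $n+1$. Let $m$ be large, and write $x=\log\log m$.

*Lower bound.* Choose $i\ge i_0$ with $x_i\le x<2x_i$. Then $\log m\ge2^{x_i}\ge K_i^{5r_i}$. By Lemma 12(2),
$$\mathsf{comp}_{\mathbb H}(m)\ge K_i\ge\varphi(x_i)\ge\varphi(x)/\lambda.$$

*Upper bound.* By Lemma 12(1), the scheme for the $i$-th class keeps at most
$$\min\bigl\{K_i,\ 1+2^{x/r_i}\bigr\}\le\min\bigl\{K_i,\ 1+K_i^{10x/x_i}\bigr\}$$
examples. By Lemma 7, it suffices to show that the right side is $O(\varphi(x))$ uniformly in $i$. There are three cases.

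- If $x_i\le20x$, then $K_i\le3\varphi(20x)\le3\lambda^5\varphi(x)$.
- If $x_i\ge x\log K_i$, then $K_i^{10x/x_i}\le2^{10}$.
- If $20x<x_i<x\log K_i$, then $K_i^{10x/x_i}\le\sqrt{K_i}$. Also $K_i\le3\varphi(x\log K_i)$, so (1) gives
$$\sqrt{K_i}\le3\lambda\,\frac{(\log K_i)^{\log\lambda}}{\sqrt{K_i}}\,\varphi(x).$$
The fraction is bounded by a constant that depends only on $\lambda$.

In each case the number of examples is $O(\varphi(x))$. ∎

The class mentioned before Open Question 1 is the disjoint union of the classes $\mathbb B_{k,2}$ for $k\ge1$. By Lemmas 7 and 12, its compression size lies between $\lfloor(\log m)^{1/10}\rfloor$ and $1+(\log m)^{1/2}$ for all large $m$.
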